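# Hierarchical Scheduling: Strict Service Curves with Order-Optimal Latency for Every Class Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical scheduler divides one link among a tree of traffic classes, where the share of a class is the sum of the shares of its children. The usual design places an arbiter, such as Interleaved Weighted Round-Robin (IWRR), at every class, and latencies then accumulate from level to level. We ask how small the latency can be with any scheduler. Specifically, we seek the least $K$ such that every class, of share $r$, obtains the strict service curve $[r\beta-Kl]^+$, where $\beta$ is the strict service curve of the aggregate and $l$ is the maximum packet size. We determine $K$ for every tree and all shares, up to an absolute constant factor. It is the largest order of a finite Cantor set formed by zero and the shares along a branch, which is at most logarithmic in the depth. The scheduler that achieves this accepts arbitrary arrivals and variable packet sizes, redistributes unused capacity fairly, and has $K\le 29$ at the leaves. We also determine, up to a constant factor, the best $K$ obtainable by nesting autonomous arbiters. It is at least exponential in the Cantor order and can be linear in the depth. Our constants are large, so the proven gain concerns deep trees.

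## I. Introduction

Hierarchical scheduling is used when a link or a processor must be divided at several levels, for example among tenants, then among the applications of each tenant, then among flows. Every class is entitled to a share of the capacity. It must receive this share even when only some of its flows are active.

Tabatabaee, Le Boudec and Boyer [1] found the largest strict service curve that IWRR offers to a queue, given a strict service curve for the aggregate. They point out that, since the hypothesis and the conclusion are of the same kind, the result can be applied level by level in a hierarchy. Their optimality result concerns one algorithm at one level. It does not say what a better interleaving could achieve, or whether the latency added at each level is unavoidable.

We answer both questions up to constant factors. We measure latency by the least number $K$ of maximum-size packets by which any backlogged class can fall short of its share over any interval. Equivalently, every class has a strict service curve with its full rate and a latency of $K$ packets at that rate.

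Our first contribution is a scheduler with $K\le10\sigma+21$. Here $\sigma$ is a combinatorial parameter of the shares, called the *rank* of the hierarchy; it is at most $1+\log_2(d+1)$ at depth $d$. Individual flows obtain $K\le29$ in every hierarchy. Like IWRR, the scheduler uses no clock and does not need the size of a packet before selecting it.

Our second contribution is that every scheduler has $K\ge\sigma/173$ on every hierarchy, already with a constant link rate and packets of constant size. The rank therefore gives the order of the optimal latency for each instance. If classes give up a fraction $\varepsilon$ of their rates, the optimum in the worst hierarchy becomes $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.

Our third contribution concerns schedulers that nest one autonomous arbiter per class. Their optimum is within constant factors of a second parameter $\kappa\ge2^{\sigma-2}$, which can be linear in $d$. The accumulation of latency is thus caused by nesting itself, and replacing IWRR by another arbiter cannot remove it.

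Sections II and III give the background, the model and the scheduler, and Section IV reviews earlier work. The service curves are stated in Section V, and the main one is proved in Section VI. Section VII states the lower bounds and Section VIII evaluates them on examples. The remaining proofs are in the Appendix.

## II. Background

We follow the conventions of network calculus [2], [3]. Let $R$ and $R^*$ be the cumulative input and output of a flow or a set of flows, and write $R^*(s,t)=R^*(t)-R^*(s)$. The interval $(s,t]$ is a *backlogged period* if $R>R^*$ throughout it. A function $\beta$ is a *strict service curve* if $R^*(s,t)\ge\beta(t-s)$ for every backlogged period. If a FIFO flow has arrival curve $b+\rho t$ and service curve $c[t-T]^+$ with $\rho\le c$, its delay is at most $T+b/c$.

We also need a notion of dimension for finite sets of reals. A *Cantor set of order 0* is a single point. A *Cantor set of order $k+1$* is the union of two Cantor sets $A$ and $B$ of order $k$ such that $\max A<\min B$ and
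$$\min B-\max A\ \ge\ \max(\operatorname{diam}A,\operatorname{diam}B).$$
The *rank* of a finite non-empty set is the largest order of a Cantor set that it contains. It can be computed in polynomial time, by dynamic programming over the order and the two extreme points.

A Cantor set of order $k$ has $2^k$ points. If $A\cup B$ as above has diameter $D$, then
$$\operatorname{diam}A,\ \operatorname{diam}B\le D/2,\qquad \min B-\max A\ge D/3. \tag{1}$$
If its points are non-negative, then also
$$B\subset[b,2b],\quad\text{where } b=\min B>0. \tag{2}$$

## III. System Model

### A. Hierarchies and Latency Index

A *hierarchy* is a finite rooted tree of depth $d\ge1$ in which every interior node has at least two children. Its nodes are *classes*, and its $n$ leaves are also called *flows*. We identify a class with the set of flows below it. Class $v$ has a share $r_v>0$. The root has share 1, and the share of an interior class is the sum of the shares of its children. Normalizing round-robin weights gives shares of this kind.

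Each flow has a FIFO queue. Packet sizes lie in $(0,l]$, and finitely many packets arrive in any bounded interval. The server sends one packet at a time, without preemption. At a *selection instant*, that is, whenever the server is free and a packet is waiting, the scheduler chooses a non-empty queue. The aggregate output $R^*$ is continuous and satisfies a strict service curve $\beta$. The output of class $v$ is $R_v^*$.

A scheduler has *latency index* $K$ at class $v$ if, for every $\beta$ and all arrivals, it offers to $v$ the strict service curve
$$[\,r_v\beta(t)-Kl\,]^+ .$$
For $\beta(t)=ct$, this curve has rate $r_vc$ and latency $Kl/(r_vc)$. Let $K^*$ be the infimum of the indices that a scheduler can have at all classes simultaneously.

We call a scheduler *nested* if every interior class $v$ has a fixed infinite sequence of children with the following property. Whenever all packets have size $l$ and every child of $v$ always has a waiting packet, the successive packets of $v$ come from its children in this order. This holds when each class runs its own deterministic, clock-free arbiter, such as WRR, IWRR, Deficit Round-Robin or WF²Q+. The arbiters may differ from class to class and may be designed with knowledge of the whole tree. Let $K^{\rm nest}$ be the analogue of $K^*$ for nested schedulers.

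A *branch* is a path from the root to a flow. Our two parameters are
$$\sigma=\max_{\text{branches }P}\ \operatorname{rank}\big(\{0\}\cup\{r_v:v\in P\}\big),\qquad 
\kappa=\max_v\ \sum_{a\supseteq v}\frac{r_v}{r_a},$$
where the sum is over $v$ and its ancestors. Let $\mu\le d+1$ be the largest number of classes of one branch whose shares lie in an interval $[b,2b]$.

**Lemma 1.** *We have $1\le\sigma\le1+\log_2\mu$ and $\mu/2\le\kappa\le2\mu$. In particular, $\kappa\ge2^{\sigma-2}$.*

*Proof.* Any two points form a Cantor set of order 1, and (2) gives $2^{\sigma-1}\le\mu$. Taking for $v$ the lowest of $\mu$ such classes gives $\kappa\ge\mu/2$. For any $v$, group the classes $a\supseteq v$ according to $2^jr_v\le r_a<2^{j+1}r_v$. This gives $\kappa\le\mu\sum_{j\ge0}2^{-j}$. ∎

A *comb* has classes $v_0\supset\dots\supset v_d$, where $v_0$ is the root, $v_d$ is a flow, and the children of $v_j$, for $j<d$, are $v_{j+1}$ and one further flow. The *uniform comb* has $r_{v_j}=1-j/(2d)$. The sums of distinct elements of $\{1,3,\dots,3^{k-1}\}$ form a Cantor set of order $k$ and diameter $(3^k-1)/2$. Hence the shares $r_{v_j}$ of the uniform comb contain a Cantor set of order
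$$\lfloor\log_3(2d+1)\rfloor. \tag{3}$$

### B. The Split-Tree Scheduler

**Arbiter.** An arbiter has outputs $i$ with fractions $p_i>0$ that sum to 1, and counters $Z_i$ that start at 0. Let $Z=\sum_iZ_i$. The *lag* of output $i$ is $p_iZ-Z_i$, and its *key* is $(Z_i+l)/p_i$. Among the outputs with non-negative lag, the arbiter *points to* the one with the smallest key, with ties broken in a fixed order. Such an output exists because the lags sum to zero. A *charge* adds an amount in $(0,l]$ to the counter of this output.

**Heavy paths.** At each interior class, call one child of largest share *heavy* and the others *light*. A light child has at most half the share of its parent. Let $h$ be the root or a light child. Following heavy children from $h$ gives a *heavy path* that ends at a flow $f$. Let $X_h$ consist of 0 and the shares on this path. Its rank is at most $\sigma$.

A *gap* is an interval $[x,y]$ between consecutive points of $X_h$. The gap $[0,r_f]$ holds the flow $f$. Any other gap holds the light children of the path classes with share in $(x,y]$. In both cases, the shares held sum to $y-x$. We identify an interval whose endpoints are in $X_h$ with the set of flows held by its gaps. Thus, for $v$ on the path, $[0,r_v]$ is the class $v$.

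**Split tree.** We now arrange the flows in a second tree. Its nodes are *blocks*, *sides* and gaps. Intervals of length zero are omitted. The part that belongs to $h$ starts with the block $[0,r_h]$.

- Consider a block $[a,b]$, and let $k$ be the rank of $X_h\cap[a,b]$, which we call the rank of the block. Among the Cantor sets of order $k$ in this set, choose one of least diameter, and choose a *pivot* $z$ in it. The children of the block are the sides $[a,z]$ and $[z,b]$.
- Consider a side $[z,b]$ with pivot $z$. Let $[x,y]$ be the gap with $x\le z+\frac23(b-z)<y$. The children are the side $[z,x]$, with the same pivot, the gap $[x,y]$, and the block $[y,b]$. Sides to the left of their pivot are treated symmetrically.
- The gap $[0,r_f]$ is a leaf, namely flow $f$. The children of any other gap are the initial blocks of the light classes that it holds.

The construction ends, because a side or block produced by a side has fewer points of $X_h$ than that side.

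Every interior node of the split tree has an arbiter, with fractions proportional to the shares of its children. Every interior class of the original hierarchy has a separate *sharing arbiter*, again with fractions proportional to the shares of its children.

> **Algorithm 1** (executed at each selection instant)
>
> 1. Follow the arbiters from the root of the split tree to a flow, called the *owner*.
> 2. Let $v$ be the lowest class that contains the owner and has a waiting packet.
> 3. While $v$ is not a flow:
>    - as long as the sharing arbiter of $v$ points to a child with no waiting packet, charge $l$ to that child;
>    - then replace $v$ by the child to which this arbiter points.
> 4. Send the head packet of $v$. Charge its size to every output followed in steps 1 and 3.

Selections take no time. Lemma 2 below shows that the inner loop of step 3 ends, since every charge in it increases the lag of a child with a waiting packet by a fixed amount. In the analysis, the charge of step 4 accrues as the bits are sent.

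## IV. State of the Art

For a single level, best possible strict service curves are known for WRR and IWRR [1] and for Deficit Round-Robin [4]. Refinements under constrained cross-traffic appear in [4], [5]. The latency index of IWRR is unbounded even at depth one. By Theorems 1 and 4 of [1], a flow of weight $w$ that competes with $w$ flows of weight 1 can wait for $w$ packets, although its share is $1/2$. In contrast, WF²Q has a constant index [6]. Our arbiter and its analysis are a variant of WF²Q and of the rules in [7], [8], and we claim no novelty for them.

Hierarchical link sharing was formulated by Floyd and Jacobson [9]. Bennett and Zhang [10] nest WF²Q+ arbiters and bound the worst-case fair index, a close relative of our latency index, by a weighted sum over ancestors. In our notation, their bound is of order $\kappa$. We know of no earlier bound of smaller order that covers all classes under arbitrary arrivals. The scheduler of Stoica, Zhang and Ng [11] gives depth-independent service curves to the leaves, but does not guarantee those of interior classes. Luangsomboon and Liebeherr [12] obtain hierarchical max-min fairness from a single round-robin with variable quanta.

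When all queues are permanently backlogged and all packets have the same size, scheduling becomes a discrepancy problem. It is studied on trees as house-monotone multi-level apportionment in [13]. On a comb, it asks for a sequence in $[0,1)$ with small discrepancy at prescribed points. Schmidt proved that discrepancy cannot be uniformly bounded on sets with many layers of limit points [14], and that it is at least logarithmic in general [15]. A logarithmic lower bound for the uniform comb follows from the latter result. Tijdeman and Voorhoeve [16] give constructions and obstructions for prescribed sets of points.

Our proof of Theorem 4 uses Schmidt's method of comparing oscillations, in an averaged form (see also [17]). Our successive splitting is in the spirit of [16], and heavy paths come from [18]. To our knowledge, the new parts are the matching bounds for every instance, their achievement with arbitrary traffic, and the lower bound for all nested schedulers.

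## V. Strict Service Curves for Hierarchies

**Theorem 1 (Strict Service Curves of the Split-Tree Scheduler).** *Consider any hierarchy, any aggregate strict service curve, and any arrivals of packets of size at most $l$. Algorithm 1 has the following properties.*

1. *It has latency index $10\sigma+21$ at every class.*
2. *It has latency index $29$ at every flow.*
3. *If $v$ and $w$ are siblings and $(s,t]$ is a backlogged period of $v$, then, with $K'=10\sigma+23$,*
$$\frac{R_v^*(s,t)+K'l}{r_v}\ \ge\ \frac{R_w^*(s,t)-K'l}{r_w}.$$

The proof is in Section VI. By Lemma 1, the index in item 1 is at most $10\log_2(d+1)+31$. By item 2, if $\beta(t)=c[t-T]^+$, a flow $f$ with burst $b$ and rate at most $r_fc$ has delay at most $T+(b+29l)/(r_fc)$, wherever it is in the tree. Item 3 says that capacity left unused is divided among backlogged siblings in proportion to their shares.

For comparison, nesting the same arbiters gives a bound of the form found in [10].

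**Theorem 2.** *Every hierarchy has a nested scheduler with latency index $2\kappa$ at every class.*

The dependence on the hierarchy disappears if interior classes accept a slightly smaller rate.

**Theorem 3.** *Let $0<\varepsilon\le1/2$. Every hierarchy has a scheduler that has latency index $29$ at every flow and offers to every class $v$ the strict service curve*
$$\big[(1-\varepsilon)\,r_v\,\beta(t)-\big(10\log_2(1/\varepsilon)+41\big)\,l\big]^+ .$$

## VI. Proof of Theorem 1

For a set $U$ of flows, let $r_U$ be its total share. Let $O_U(t)$ be the number of bits sent by time $t$ in packets whose *owner* is in $U$. We show that $O_v$ stays close to $r_vR^*$, whatever the arrivals. For a node of the split tree, errors made higher up are damped geometrically. A class is in general a union of many nodes, and its error grows by a constant for each unit of rank. Finally, a backlogged class receives all the service that it owns.

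### A. Lags of an Arbiter

**Lemma 2.** *Every lag of an arbiter stays in $[-l,l]$, including during a charge.*

*Proof.* A partial charge is itself an admissible charge, so it suffices to consider the state after a finite number of charges. A lag decreases only when its output is charged. It is non-negative just before this and decreases by at most $l$. This gives the lower bound.

Fix an output $i$ with current key $D$. The upper bound is equivalent to $Z\le D$. Call a past charge *late* if the charged output had a key larger than $D$. Let $I$ consist of $i$ and all outputs charged after the last late charge, or charged at any time if none was late. Then
$$Z_j\le p_jD\ \ \text{for } j\in I,\qquad Z_i=p_iD-l .$$
If no charge was late, then $Z=\sum_{j\in I}Z_j\le D$.

Otherwise, use the superscript 0 for values just before the last late charge. Keys never decrease, so every $j\in I$ then had a key at most $D$. Since a larger key was preferred, $j$ had a negative lag, that is, $Z_j^0>p_jZ^0$. Therefore
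$$0<Z-Z^0\le l+\sum_{j\in I}(Z_j-Z_j^0)\le\Big(\sum_{j\in I}p_j\Big)(D-Z^0).$$
It follows that $D>Z^0$, and then that $Z\le D$. ∎

### B. Ranks of Blocks

**Lemma 3.** *Let a block have rank $k$ and pivot $z$. Every block that is a child of one of its successive sides has rank at most $k-1$.*

*Proof.* Let $A\ni z$ be the Cantor set chosen in the block. By symmetry, consider the child $[y,b]$ of a side $[z,b]$. By construction, $y-z>2(b-y)$.

Suppose that $X_h\cap[y,b]$ contains a Cantor set $B$ of order $k$. By the choice of $A$, we have $\operatorname{diam}A\le\operatorname{diam}B\le b-y$. Hence
$$\min B-\max A\ \ge\ y-z-\operatorname{diam}A\ >\ \operatorname{diam}B .$$
Then $A\cup B$ is a Cantor set of order $k+1$ in the original block, a contradiction. ∎

### C. Service Owned Along a Heavy Path

Fix a time and the top $h$ of a heavy path. For $U\subseteq h$, let
$$e(U)=\frac{r_U}{r_h}O_h-O_U .$$

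**Lemma 4.** *We have $|e|\le4l$ for the flow that ends the path, $|e|\le5l$ for every light child of a class on the path, and $|e|\le5\sigma l$ for every class on the path.*

*Proof.* If $u$ is a child of $u'$ in the split tree, then
$$e(u)=\frac{r_u}{r_{u'}}\,e(u')+\lambda, \tag{4}$$
where $\lambda=(r_u/r_{u'})O_{u'}-O_u$ is a lag of the arbiter at $u'$. Thus $|\lambda|\le l$.

Starting from $e(h)=0$, we show downwards that $|e|\le2l$ on blocks and $|e|\le3l$ on sides.

- A side whose parent is a block has $|e|\le2l+l$.
- A side whose parent is a side has $|e|\le\frac23\cdot3l+l$.
- A block whose parent is a side has $|e|\le\frac13\cdot3l+l$.

By (4), gaps then have $|e|\le4l$ and light children have $|e|\le5l$.

For the last claim, put $E(0)=0$ and $E(x)=e([0,x])$ for the other $x\in X_h$. Then $e([a,b])=E(b)-E(a)$, and (4) gives the following property.

**(P)** If a node $[a,b]$ has a child $[a,x]$ or $[x,b]$, then $E(x)$ is within $l$ of the value at $x$ of the affine interpolation of $E$ between $a$ and $b$.

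Property (P) is preserved when an affine function is subtracted from $E$. We prove by induction on $k$ that, in a block $[a,b]$ of rank $k$, the function $E$ is within $5kl$ of its affine interpolation between $a$ and $b$. There is no block of rank 0.

Subtract the interpolation, so that $E(a)=E(b)=0$. By (P), the pivot satisfies $|E(z)|\le l$. Consider a side $[z,b']$ with $|E(b')|\le4l$, which holds for the first side. Let its children be $[z,x]$, $[x,y]$ and $[y,b']$, and let $\theta=(x-z)/(b'-z)\le2/3$. By (P),
$$|E(x)|\le(1-\theta)l+4\theta l+l\le4l,\qquad |E(y)|\le5l .$$
These bounds also hold if $x=z$ or $y=b'$. The first allows us to continue with the side $[z,x]$. By the second, Lemma 3 and the induction hypothesis, $|E|\le5l+5(k-1)l$ on $X_h\cap[y,b']$. This covers all points to the right of $z$, and the left is symmetric.

Apply the result to the block $[0,r_h]$, where $E$ vanishes at both ends. ∎

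### D. Service Owned by a Class

**Lemma 5.** *At all times, $|r_vR^*-O_v|\le M_v$, where $M_v=14l$ for a flow and $M_v=(5\sigma+10)l$ for an interior class.*

*Proof.* For $U\subseteq h$,
$$r_UR^*-O_U=\frac{r_U}{r_h}\,(r_hR^*-O_h)+e(U). \tag{5}$$
We claim that $|r_hR^*-O_h|\le10l$ for the top $h$ of every heavy path. At the root, the left side is zero. If the claim holds for $h$, a light child of a class on its path has share at most $r_h/2$, so (5) and Lemma 4 give the bound $5l+5l$ for that child. This proves the claim.

Every class lies on a heavy path, and every flow ends one. A second use of (5) and Lemma 4 concludes the proof. ∎

### E. Proof of Theorem 1

Let $(s,t]$ be a backlogged period of $v$. At every selection instant in $(s,t]$, class $v$ has a waiting packet. If the owner is in $v$, step 2 therefore stops at $v$ or below, and the packet sent belongs to $v$. At most $l$ bits sent in $(s,t]$ come from an earlier selection. By Lemma 5,
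$$R_v^*(s,t)\ \ge\ O_v(t)-O_v(s)-l\ \ge\ r_vR^*(s,t)-2M_v-l .$$
The aggregate is also backlogged, so $R^*(s,t)\ge\beta(t-s)$. As $\sigma\ge1$, this proves items 1 and 2.

For item 3, suppose that $(s,t]$ contains a selection instant; otherwise $R_w^*(s,t)\le l$ and the claim is immediate. Let $\Delta$ denote increments from just before the first such selection until $t$. Let $a$ be the parent of $v$ and $w$, and let $Z_v$, $Z_w$ and $Z$ be the counters of its sharing arbiter.

A packet of $w$ either has its owner in $w$ or is directed to $w$ by this arbiter. Hence $\Delta R_w^*\le\Delta O_w+\Delta Z_w$. Class $v$ always has a waiting packet, so it receives all packets that it owns, these do not use the sharing arbiter of $a$, and $v$ is never charged without a transmission. Hence $\Delta R_v^*=\Delta O_v+\Delta Z_v$.

Put $V=\Delta R^*+\Delta Z/r_a$. Lemmas 2 and 5 give
$$R_v^*(s,t)\ge r_vV-2M_v-2l,\qquad R_w^*(s,t)\le r_wV+2M_w+3l .$$
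Eliminating $V$ gives item 3. ∎

## VII. Tightness

In this section, the link has a constant rate $c$ and all packets have size $l$. The proofs are in the Appendix.

### A. Tightness Among All Schedulers

The next result holds even for schedulers that have a clock and know all future arrivals.

**Theorem 4 (Tightness of Theorems 1 and 3).**

1. *In every hierarchy, a scheduler that offers the strict service curve $[r_vct-Kl]^+$ to every class $v$ has $K\ge\sigma/173$. Consequently,*
$$\frac{\sigma}{173}\ \le\ K^*\ \le\ 10\sigma+21 .$$
2. *For every $0<\varepsilon\le1/2$, there is a hierarchy in which a scheduler that offers the strict service curve $[(1-\varepsilon)r_vct-Kl]^+$ to every class $v$ has $K\ge(\log_3(1/\varepsilon)-64)/49$.*

### B. Tightness Among Nested Schedulers

**Theorem 5 (Tightness of Theorem 2).** *In every hierarchy, a nested scheduler that offers the strict service curve $[r_vct-Kl]^+$ to every class $v$ has $K\ge\kappa/16$. Consequently,*
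$$\frac{2^{\sigma}}{64}\ \le\ \frac{\kappa}{16}\ \le\ K^{\rm nest}\ \le\ 2\kappa .$$

The loss caused by nesting also appears in actual packet delays.

**Theorem 6 (Delay With Nested Schedulers).** *Consider the uniform comb of depth $d\ge2$, and let flow $v_d$ send a single packet. For every nested scheduler with a finite latency index at all classes, there is a trajectory in which this packet waits at least $\lfloor d/2\rfloor\,l/c$ before it is selected. With Algorithm 1, its delay is at most $60\,l/c$.*

## VIII. Numerical Examples

The table evaluates the parameters on three families of depth $d$.

| Hierarchy | $\sigma$ | $\kappa$ | $K^*$ | $K^{\rm nest}$ |
|---|---|---|---|---|
| Every child has at most half its parent's share | $\le2$ | $<2$ | $\Theta(1)$ | $\Theta(1)$ |
| Uniform comb | $\Theta(\log d)$ | $\Theta(d)$ | $\Theta(\log d)$ | $\Theta(d)$ |
| Comb with $r_{v_j}=\frac12+2^{-j-1}$ | $\le2$ | $\Theta(d)$ | $\Theta(1)$ | $\Theta(d)$ |

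The parameters follow from their definitions, Lemma 1 and (3), except for $\sigma$ in the last row. There, a Cantor set of order 3 would have its upper half among the $r_{v_j}$. After subtracting $1/2$, this half would be a Cantor set of order 2 made of powers of two. Its two largest points would lie in an interval $[b,2b)$, which is impossible. The last two rows show that neither the depth nor $\kappa$ determines the order of the optimal latency.

For the uniform comb with $d=1000$, we have $\sigma\le10$. Algorithm 1 thus has index 121 at all classes and 29 at the flows. By Theorem 6, every nested scheduler has index at least 250 at some class. In contrast, for $d\le13$ the bound $2\kappa$ of Theorem 2 is always smaller than the bounds of Theorem 1. We have not optimized the constants.

## IX. Conclusion

We have determined, for every hierarchy and up to absolute constant factors, the smallest common latency index with which all classes can be guaranteed their shares as strict service curves. It is of order $\sigma$ for general schedulers and of order $\kappa\ge2^{\sigma-2}$ for nested ones. The better order is obtained by interleaving along a tree chosen from the shares, and by using the class tree only to redistribute unused service.

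Two questions remain open. One is to narrow the gap between the constants. The other is whether interior classes can obtain a constant latency index with non-strict service curves, to which Theorem 4 does not apply.

## Appendix

### A. Proof of Theorem 2

In Algorithm 1, omit steps 1 and 2 and start step 3 at the root. The resulting scheduler is nested.

Let $(s,t]$ be a backlogged period of $v$. If it contains no selection instant, then $R^*(s,t)\le l$ and there is nothing to prove. Otherwise, define $\Delta$ as in Section VI-E. Let $u\supseteq v$ be a class with parent $a$. At the sharing arbiter of $a$, we have $\Delta Z_u=\Delta R_u^*$ and $\Delta Z\ge\Delta R_a^*$. By Lemma 2,
$$\frac{\Delta R_u^*}{r_u}\ \ge\ \frac{\Delta R_a^*}{r_a}-\frac{2l}{r_u}.$$
Sum over all such $u$ and multiply by $r_v$. This gives $\Delta R_v^*\ge r_v\Delta R^*-2(\kappa-r_v)l$. Since $\Delta R^*\ge\beta(t-s)-l$, the theorem follows. ∎

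### B. Proof of Theorem 3

We thin out each set $X_h$. Let $x_0$ be the share of the flow that ends the heavy path. Let $x_{j+1}$ be the smallest share on the path that exceeds $x_j/(1-\varepsilon)$, as long as one exists. Keep only $0$, $r_h$ and the points $x_j$.

As $x_{j+1}/x_j>e^{\varepsilon}$, an interval $[b,2b]$ with $b>0$ contains at most $2+(\ln2)/\varepsilon\le2/\varepsilon$ kept points. By (2), the kept set has rank at most $k=2+\log_2(1/\varepsilon)$.

Build the split tree from the kept sets, and leave steps 2–4 of Algorithm 1 unchanged. Lemmas 3–5 hold with the same proofs for all classes whose share is kept, with $k$ in place of $\sigma$. These classes include all flows and all tops of heavy paths.

Every class $v$ contains a kept class $u$ with $r_u\ge(1-\varepsilon)r_v$. While $v$ is backlogged, every packet selected with its owner in $u$ belongs to $v$. As in Section VI-E,
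$$R_v^*(s,t)\ \ge\ O_u(t)-O_u(s)-l\ \ge\ r_u\beta(t-s)-(10k+21)l .$$
The bound for flows is unchanged. ∎

### C. Proof of Theorem 4

Choose units such that $l=c=1$. Let $0\le\varepsilon\le1/2$, and suppose that every class $v$ has the strict service curve $[(1-\varepsilon)r_vt-K]^+$. Consider a *saturated* trajectory, in which every queue always has a waiting packet. The link then sends one packet in each interval $[j,j+1]$. Put
$$\varphi_v(t)=R_v^*(t)-(1-\varepsilon)r_vt,\qquad W_v(t)=\max_{s\le t}\varphi_v(s).$$

**Lemma 6.** *In a saturated trajectory, every set $U$ of flows satisfies $R_U^*(t)\le((1-\varepsilon)r_U+\varepsilon)t+nK$. Every class satisfies*
$$W_v(t)-K\le\varphi_v(t)\le W_v(t)\le\varepsilon t+nK. \tag{6}$$
*If $\varepsilon=0$, then $K\ge1/2$ and*
$$\limsup_{s\to\infty}\ \sup_{t\ge s}\ \big(R_v^*(s,t)-r_v(t-s)\big)\le K. \tag{7}$$

*Proof.* The flows outside $U$ receive at least $(1-\varepsilon)(1-r_U)t-nK$ by time $t$. This gives the first claim and the last inequality of (6). The first inequality of (6) is the strict service curve.

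If $\varepsilon=0$, then $W_v$ is non-decreasing and bounded. It therefore converges, and (6) gives (7). Some child $v$ of the root has $r_v\le1/2$. It is served infinitely often, and $\varphi_v$ increases by $1-r_v$ during each service. By (7), $K\ge1/2$. ∎

**Lemma 7.** *Suppose that $0$ and the shares of a branch contain a Cantor set $C$ of order $k$ whose points are at least $\varepsilon$ apart. Then $k\le49K+62$.*

*Proof.* For $x=r_v$ on the branch, let $N_x(t)=R_v^*(\lfloor t\rfloor)$, and let $N_0=0$. These functions take integer values. For $x<y$, the difference $N_y-N_x$ counts the packets of a set of flows of total share $y-x$, so it is non-decreasing. Put $f_x(t)=N_x(t)-xt$.

For a bounded measurable function $F$, let $\langle F\rangle$ be the limit of $\frac1T\int_0^TF$ along a fixed free ultrafilter on the integers $T$. This mean is linear, monotone and invariant under shifts. Suppose that $G\ge0$ is non-decreasing, has bounded increments over length $\tau$, and satisfies $G(t)\le\rho t+O(1)$. Then
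$$\langle G(\cdot+\tau)-G\rangle\le\rho\tau, \tag{8}$$
because the integral over $[0,T]$ is at most $\tau G(T+\tau)$.

Write $\operatorname{osc}(f,J)=\sup_Jf-\inf_Jf$, and define
$$\omega(x,\tau)=\big\langle\, t\mapsto\operatorname{osc}(f_x,[t,t+\tau])\,\big\rangle .$$
This quantity is non-decreasing in $\tau$.

**Step 1: Upper bound.** For $x=r_v$, the difference $\varphi_v(t)-\varepsilon r_vt-f_x(t)$ lies in $[0,1]$. By (6),
$$\operatorname{osc}(f_x,[t,t+\tau])\le K+W_v(t+\tau)-W_v(t)+\varepsilon\tau+1 .$$
Applying (8) to $W_v$ gives
$$\omega(x,\tau)\le K+1+2\varepsilon\tau. \tag{9}$$
This also holds for $x=0$.

**Step 2: Nearby points.** Let $x<y$ be in $C$. Put $\delta=y-x\ge\varepsilon$ and $g=f_y-f_x$. The oscillation of $g$ on $[t,t+\tau]$ is at most $\delta\tau$ plus the increment of $N_y-N_x$. By Lemma 6 and (8),
$$\big\langle\operatorname{osc}(g,[t,t+\tau])\big\rangle\le\delta\tau+(\delta+\varepsilon)\tau\le3\delta\tau. \tag{10}$$
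In particular,
$$|\omega(y,\tau)-\omega(x,\tau)|\le3\delta\tau. \tag{11}$$

**Step 3: Gain from integrality.** Keep $x$, $y$, $\delta$ and $g$. Let $u=1/(2\delta)$ and $\tau'\ge u+\tau$. Put $J=[t,t+\tau]$ and $J'=J+u$, and write $m(f,J)=\frac12(\sup_Jf+\inf_Jf)$. For any $f$,
$$\operatorname{osc}(f,[t,t+\tau'])\ \ge\ \tfrac12\operatorname{osc}(f,J)+\tfrac12\operatorname{osc}(f,J')+|m(f,J')-m(f,J)|. \tag{12}$$

The number $m(f_y,J)-m(f_x,J)$ lies between $\inf_Jg$ and $\sup_Jg$. It is thus within $\operatorname{osc}(g,J)$ of $g(t)$. The same holds for $J'$ and $g(t+u)$. Moreover, $g(t+u)-g(t)$ is an integer minus $1/2$. Hence the last terms of (12) for $f_x$ and $f_y$ sum to at least
$$\tfrac12-\operatorname{osc}(g,J)-\operatorname{osc}(g,J').$$
Take means, and use shift invariance and (10):
$$\omega(x,\tau')+\omega(y,\tau')\ \ge\ \omega(x,\tau)+\omega(y,\tau)+\tfrac12-6\delta\tau. \tag{13}$$

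**Step 4: Descent.** Suppose that a Cantor set $A\cup B\subseteq C$ has order $k'\ge7$ and diameter $D$. Suppose also that, for some $\tau\ge0$ and some $H$,
$$\tau D\le\tfrac1{64}\qquad\text{and}\qquad\omega(x,\tau)\ge H\ \text{ for all its points }x. \tag{14}$$
By (1), there are Cantor sets $A'\subseteq A$ and $B'\subseteq B$ of order $k'-7$ and diameter at most $D/128$. Choose $x\in A'$ and $y\in B'$. Then $D/3\le\delta\le D$, so $\tau'=2/D$ satisfies $\tau'\ge u+\tau$.

By (13), one of the two points, say $x$, has $\omega(x,\tau')\ge H+\frac14-\frac3{64}$. By (11), every $x'\in A'$ then has
$$\omega(x',\tau')\ \ge\ H+\tfrac14-\tfrac3{64}-\tfrac3{64}\ >\ H+\tfrac17 .$$
Also, $\tau'\operatorname{diam}A'\le1/64$. So $A'$ satisfies (14) with $\tau'$ and $H+1/7$.

The set $C$ satisfies (14) with $\tau=H=0$. We may assume that $j=\lfloor k/7\rfloor\ge1$. After $j$ descents, we obtain a point with $\omega(x,\tau')\ge j/7$. In the last descent, the set has at least 128 points, so $D\ge127\varepsilon$ and $2\varepsilon\tau'<1/7$. By (9), $j\le7K+8$. Hence $k\le7j+6\le49K+62$. ∎

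For item 1 of Theorem 4, take $\varepsilon=0$. Lemma 7 and $K\ge1/2$ give $\sigma\le49K+62\le173K$.

For item 2, take the uniform comb with $d=\lfloor1/(2\varepsilon)\rfloor$. The shares $r_{v_j}$ are at least $\varepsilon$ apart, and $2d+1\ge1/(2\varepsilon)$. By (3), they contain a Cantor set of order at least $\log_3(1/\varepsilon)-2$. Apply Lemma 7. ∎

### D. Proofs of Theorems 5 and 6

The idea is to use every second class of a branch to shift the phases of the other classes, until all of these turn away from the branch together. Again let $l=c=1$. Consider a nested scheduler with a finite index $K$ at all classes, and let $r_{\min}$ be the smallest share.

**Lemma 8.** *Let $q\ge1$, and let $v_0\supset v_1\supset\dots\supset v_{2q-1}=w$ be consecutive classes of a branch. Fix any arrivals inside $w$ that always leave a waiting packet in $w$. Then, for arbitrarily large times $s$, the other arrivals can be chosen such that:*

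- *the output of $v_0$ is the same as in a saturated trajectory;*
- *none of the first $q$ packets that $v_0$ sends after $s$ belongs to $w$.*

*The time $s$ and the other arrivals do not depend on the arrivals fixed inside $w$.*

*Proof.* For $j<2q-1$, call the flows of $v_j\setminus v_{j+1}$, and their packets, *lateral* to $v_j$. For $0\le i\le q-2$, the flows lateral to $v_{2i+1}$ receive $b_i$ packets in total, all in one queue at time 0. The integers $b_i\ge0$ are chosen below. All other flows outside $w$ are saturated.

Every child of a class $v_{2i}$, or of a proper ancestor of $v_0$, always has a waiting packet. These classes therefore follow their fixed sequences, whatever the $b_i$. In particular, the first claim holds.

Let $P_i(j)$ be the number of packets of $v_{2i+1}$ among the first $j$ packets of $v_{2i}$. Let $Y_i$ be the set of $j$ such that packet $j+1$ of $v_{2i}$ is lateral to $v_{2i}$. Both depend only on the fixed sequence. By the strict service curves, $P_i$ is unbounded, and $v_{2i}$ never sends more than $L=K/r_{\min}$ consecutive non-lateral packets.

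Choose a large $n_{q-1}\in Y_{q-1}$. For $i=q-2,\dots,0$, let $n_i$ be the smallest element of $Y_i$ with $P_i(n_i)\ge n_{i+1}$, and set
$$b_i=P_i(n_i)-n_{i+1}.$$
Then $0\le b_i\le L$ and $n_0\ge n_{q-1}$.

Let $s\ge n_0$ be the time at which $v_0$ completes its $n_0$-th packet. A queue that initially holds at most $L$ packets and receives no others is empty after time $(L+K)/r_{\min}$. We take $n_{q-1}$ larger than this, so all the $b_i$ packets have left by time $s$.

If $v_{2i}$ has sent $n_i$ packets at time $s$, then $v_{2i+2}$ has sent $P_i(n_i)-b_i=n_{i+1}$. By induction, every $v_{2i}$ has sent exactly $n_i$ packets at time $s$. As $n_i\in Y_i$, its next packet is lateral to it. These $q$ packets are distinct and belong to $v_0$. Each precedes the next packet of $w$, because that packet belongs to every $v_{2i}$. ∎

*Proof of Theorem 5.* Take $\mu$ classes of a branch with shares in some interval $[b,2b]$. They are consecutive. Let $q=\lfloor\mu/2\rfloor$. We show that $q\le3K$, which is trivial if $q=0$.

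Apply Lemma 8 to the first $2q$ of these classes, with $w$ saturated. Let $t$ be the time at which $v_0$ completes its $q$-th packet after $s$. Class $w$ is backlogged and receives nothing in $(s,t]$, so $r_w(t-s)\le K$. Hence $r_{v_0}(t-s)\le2K$.

The output of $v_0$ is that of a saturated trajectory, so (7) applies to it. It gives $q-2K\le K+o(1)$ as $s\to\infty$. Thus $q\le3K$.

By Lemmas 1 and 6,
$$\kappa\le2\mu\le4q+2\le12K+2\le16K .$$
The remaining inequalities follow from Lemma 1 and Theorem 2. ∎

*Proof of Theorem 6.* Apply Lemma 8 to the classes $v_0,\dots,v_{2q-1}$ of the comb, with $q=\lfloor d/2\rfloor$. Since $2q-1\le d-1$, class $w$ contains both $v_d$ and its sibling. Saturate the sibling, and let the single packet of $v_d$ arrive at time $s$. At least $q$ other packets are sent before it.

With Algorithm 1, flow $v_d$ has the strict service curve $[t/2-29]^+$. This curve reaches one packet at $t=60$. ∎
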